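\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\dop}{d_{\mathrm{op}}}
\newcommand{\dav}{d_{\mathrm{av}}}

\title{A short proof of the optimal error bounds\\ for quantum measurement tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zambrano, Ramos-Calderer and Kueng showed that non-adaptive, single-copy tomography of an $L$-outcome POVM in dimension $d$ has sample complexity $\Theta((d^3+d^2L)/\epsilon^2)$ in operational distance and $\Theta(d^2L/\epsilon^2)$ in average-case distance. We give a short, self-contained proof. All the lower bounds come from one family of POVMs, built from sines of Gaussian matrices, and from the fact that a density on the line is at most half its total variation. No packing, entropy or concentration of measure is needed for them. The argument gives the operational lower bound for all $\epsilon$ below a dimension-independent constant, and it extends the $d^3$ term and the average-case bound to adaptive protocols. We also shorten the analysis of projected least squares, for global and local 2-designs, and improve its explicit sample sizes.
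\end{abstract}

\section{Introduction}

Readout errors in a quantum device can be corrected only as well as its detector is known. Quantum measurement tomography supplies this knowledge: known states are sent into the detector, and a positive operator-valued measure (POVM) is fitted to the outcomes. Its basic cost is the number $N$ of uses of the detector.

Zambrano, Ramos-Calderer and Kueng~\cite{ZRK} determined this cost for non-adaptive, single-copy protocols. It is $\Theta((d^3+d^2L)/\epsilon^2)$ for error $\epsilon$ in operational distance and $\Theta(d^2L/\epsilon^2)$ in average-case distance. Both rates are attained by a version of projected least squares~\cite{GKKT}. The harder half of their proof is the lower bound, which follows Lowe and Nayak~\cite{LN}. It uses two packings. One is imported from~\cite{LN}, and the other is built from concentration of measure on a product of unitary groups. Each packing is compared with a Haar ensemble, mutual information is bounded by a $\chi^2$-divergence, and Fano's inequality is applied. A comparison theorem for the two distances~\cite{MPO} then joins the results.

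Other lower-bound methods have been developed for state tomography. Chen et al.~\cite{CHLLS} use a Gaussian perturbation conditioned on having small operator norm. Keskin et al.~\cite{KLMR} combine this prior with a log-Sobolev inequality and Fano's inequality. Nayak and Zhou~\cite{NZ} use a smoothly truncated Gaussian, the van Trees inequality and confidence amplification. Acharya et al.~\cite{ADLY} use Assouad's method with an operator-norm bound for random sign matrices. Each of these arguments has to confine a random matrix to an operator-norm ball. For related results on channels, including strategies with quantum memory, see~\cite{BGM,MB}.

Our main contribution is a proof of the lower bounds of~\cite{ZRK} that needs none of this machinery. Like~\cite{KLMR,NZ}, which are closest in method, it tracks Fisher information. Two choices make it short. First, we perturb the trivial POVM by the \emph{sine} of a Gaussian matrix. The result is always a POVM, so the prior needs no truncation and its coordinates stay independent. Second, we bound the probability of guessing a \emph{single coordinate}, which takes only the fundamental theorem of calculus. This treats all dimensions and all constant success probabilities at once. The three required lower bounds are then three substitutions into one lemma.

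The proof also gives more. The statements in~\cite{ZRK} leave the range of $\epsilon$ implicit, and the argument there yields the two $d^2L$ bounds for $\epsilon=\mathcal O(d^{-1/2})$. We remove this restriction for the operational distance, and show that it cannot be dropped for the average-case distance. Two of the three bounds allow adaptive probes.

For the upper bounds we keep the protocol of~\cite{ZRK} and its use of the scalar Bernstein inequality. One identity replaces the separate variance computations for global and local designs, and a random vector replaces the net. One application of McDiarmid's inequality replaces two applications of a vector Bernstein inequality.

\section{Preliminaries}

Throughout, $d,L\ge2$. A POVM is a tuple $E=(E_1,\dots,E_L)$ of positive semidefinite operators on $\mathbb C^d$ with sum $\id$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. On Hermitian matrices we also use the Euclidean norm $\|X\|_{\mathrm{av}}=(\|X\|_F^2+(\tr X)^2)^{1/2}$. The two distances~\cite{ZRK,MPO} make sense for any tuples $E,F$ of Hermitian matrices.

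\begin{definition}[Operational distance]
With $\rho$ ranging over states,
\[
\dop(E,F)=\frac12\max_\rho\sum_{j=1}^L\bigl|\tr\bigl(\rho(E_j-F_j)\bigr)\bigr|
=\frac12\max_{a\in\{\pm1\}^L}\Bigl\|\sum_{j=1}^La_j(E_j-F_j)\Bigr\|.
\]
\end{definition}

The last expression is called $d_{\mathrm{ext}}$ in~\cite{ZRK}. If $E$ and $F$ are POVMs, the numbers $\tr(\rho(E_j-F_j))$ sum to zero, and so $\|E_j-F_j\|\le\dop(E,F)$ for each $j$.

\begin{definition}[Average-case distance]
$\displaystyle \dav(E,F)=\frac1{2d}\sum_{j=1}^L\|E_j-F_j\|_{\mathrm{av}}$.
\end{definition}

The upper bounds use two textbook inequalities~\cite{BLM}, valid for $s>0$. If $Z$ is the average of $N$ i.i.d.\ variables, each with variance at most $v$ and within $K$ of its mean, Bernstein's inequality states that
\begin{equation}\label{eq:bernstein}
\Pr(Z\ge\E Z+s)\le\exp\Bigl(-\frac{Ns^2}{2(v+Ks/3)}\Bigr).
\end{equation}
If $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $\gamma$, McDiarmid's inequality states that
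\begin{equation}\label{eq:mcdiarmid}
\Pr(Z\ge\E Z+s)\le\exp\Bigl(-\frac{2s^2}{N\gamma^2}\Bigr).
\end{equation}
We also recall the law of the overlap between a uniformly random unit vector $u\in\mathbb C^d$ and a fixed unit vector $w$. For $0\le x\le1$,
\begin{equation}\label{eq:overlap}
\Pr\bigl(|\langle u|w\rangle|^2\ge x\bigr)=(1-x)^{d-1},
\qquad\text{and hence}\qquad
\E|\langle u|w\rangle|^4=\frac2{d(d+1)}.
\end{equation}

The lower bounds rest on the next lemma. It is an elementary relative of the van Trees inequality~\cite{GL} that controls a probability instead of a mean squared error. The total variation of a posterior density was related to Fisher information by Clarkson~\cite{Cla}.

\begin{lemma}\label{lem:guess}
Let $g$ be a standard Gaussian vector in $\mathbb R^D$. Given $g$, let $Y$ have density $P_g(y)\in(0,1]$ with respect to a fixed finite measure, where $P_g(y)$ is continuously differentiable in $g$. Put
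\[
J=\E\,|\nabla_g\ln P_g(Y)|^2 .
\]
Let $b$ be uniform on $\{1,\dots,D\}$ and independent of $(g,Y)$. Then for every estimator $\hat g=\hat g(Y)$ and every $r>0$,
\[
\Pr\bigl(|g_b-\hat g_b|\le r\bigr)\le r\bigl(1+\sqrt{J/D}\bigr).
\]
\end{lemma}

\begin{proof}
A $C^1$ function $h\ge0$ on $\mathbb R$ that tends to zero at both ends satisfies $2\max h\le\int|h'|$. Its integral over an interval of length $2r$ is therefore at most $r\int|h'|$.

Let $f(g,y)=(2\pi)^{-D/2}e^{-|g|^2/2}P_g(y)$ be the joint density. Fix $b$, $y$ and all coordinates of $g$ except $g_b$, and apply this bound to $f$ on the interval $|g_b-\hat g_b(y)|\le r$. Integrating over $y$ and the other coordinates, and averaging over $b$, gives
\[
\Pr\bigl(|g_b-\hat g_b|\le r\bigr)\le r\,\E|\partial_b\ln f|
\le r\bigl(\E|g_b|+\E|\partial_b\ln P_g(Y)|\bigr).
\]
By Cauchy--Schwarz, the last two expectations are at most $1$ and $\sqrt{J/D}$.
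\end{proof}

\section{Projected least-squares measurement tomography}

\subsection{Protocol}

Let $\psi_1,\dots,\psi_M$ be the rank-one projectors onto the probe states, and define the self-adjoint map
\[
\Phi(X)=\frac1M\sum_{i=1}^M\tr(X\psi_i)\,\psi_i .
\]
In the \emph{global} case the probes form a 2-design. This means that $\Phi(X)=(X+\tr(X)\id)/(d(d+1))$, so that $\Phi^{-1}(X)=d(d+1)X-d\tr(X)\id$. In the \emph{local} case $d=2^n$ and the ensemble is a tensor product of single-qubit 2-designs, so $\Phi$ is the $n$th tensor power of the map for $d=2$. Put $\nu_i=\Phi^{-1}(\psi_i)$. In the two cases,
\[
\nu_i=d(d+1)\psi_i-d\id
\qquad\text{and}\qquad
\nu_i=\bigotimes_{l=1}^n(6\psi_{i,l}-2\id),
\]
where $\psi_{i,l}$ is the $l$th factor of $\psi_i$. The protocol of~\cite{ZRK} has three steps.
\begin{enumerate}
\item \emph{Data.} For $t=1,\dots,N$, draw $i_t$ uniformly, measure $\psi_{i_t}$ with $E$, and record the outcome $j_t$.
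\item \emph{Least squares.} Set $\hat E_j=\frac1N\sum_{t:\,j_t=j}\nu_{i_t}$.
\item \emph{Projection.} Output a POVM $E^*$ nearest to $\hat E$ in the chosen distance.
\end{enumerate}
The second step is unbiased, because $\E\hat E_j=\Phi^{-1}(\Phi(E_j))=E_j$. By the triangle inequality, the third step at most doubles the distance to $E$. It therefore suffices to show that $\hat E$ is within $\epsilon/2$ of $E$.

The ensemble enters through three numbers, in which $u$ ranges over unit vectors:
\[
\begin{array}{l|cc}
&\text{global}&\text{local}\\ \hline
v\ge\max_u\frac1M\sum_i\langle u|\nu_i|u\rangle^2&d^2&6^n\\[2pt]
K=\|\nu_i\|+1&d^2+1&4^n+1\\[2pt]
R=\|\nu_i\|_{\mathrm{av}}^2/d^2&d^2+d&5^n+1
\end{array}
\]
The last two rows are read off from the spectrum of $\nu_i$, which is $(d^2,-d,\dots,-d)$ or $(4,-2)^{\otimes n}$. For the first row, let $U=|u\rangle\langle u|$ and $X=\Phi^{-1}(U)$. Then
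\[
\frac1M\sum_i\langle u|\nu_i|u\rangle^2=\frac1M\sum_i\tr(X\psi_i)^2=\tr\bigl(X\Phi(X)\bigr)=\tr\bigl(U\Phi^{-1}(U)\bigr).
\]
This equals $d^2$ in the global case. In the local case it is at most $6^n$, since the single-qubit map $\Phi^{-1}$ has eigenvalues $2$ and $6$.

\subsection{Error analysis for the operational distance}

\begin{theorem}\label{thm:op}
Let $\epsilon>0$ and $0<\delta<1$. For every POVM $E$, the protocol achieves $\dop(E,E^*)\le\epsilon$ with probability at least $1-\delta$ whenever
\[
N\ge\frac{8(v+\epsilon K/6)}{\epsilon^2}\,\ln\frac{2^L4^{d-1}}{\delta}.
\]
\end{theorem}

This implies Theorem~2 of~\cite{ZRK}, which has $2^{L+1}9^{2d}$ in place of $2^L4^{d-1}$. The proof detects a large eigenvalue with a random vector, a familiar device in numerical linear algebra~\cite{Dix}.

\begin{proof}
For $a\in\{\pm1\}^L$ let $B_a=\sum_ja_j(\hat E_j-E_j)$. For fixed $a$ and a fixed unit vector $u$, the number $\langle u|B_a|u\rangle$ is the centred average of the i.i.d.\ variables $a_{j_t}\langle u|\nu_{i_t}|u\rangle$. These have second moment at most $v$, modulus at most $K-1$, and mean $\sum_ja_j\langle u|E_j|u\rangle\in[-1,1]$. By~\eqref{eq:bernstein},
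\begin{equation}\label{eq:test}
\Pr\bigl(\langle u|B_a|u\rangle\ge\epsilon/2\bigr)\le2^{-L}4^{1-d}\,\delta .
\end{equation}
The same bound then holds when $a$ and $u$ are uniformly random, independent of each other and of the data.

Suppose the data satisfy $\dop(E,\hat E)>\epsilon/2$. Since $B_{-a}=-B_a$, some $B_{a^*}$ has a unit eigenvector $w$ with eigenvalue $\|B_{a^*}\|>\epsilon$. By~\eqref{eq:overlap}, with probability $2^{-L}4^{1-d}$ we draw $a=a^*$ and $|\langle u|w\rangle|^2\ge3/4$. In that case $\langle u|B_a|u\rangle\ge(\frac34-\frac14)\|B_a\|>\epsilon/2$. Comparing with~\eqref{eq:test}, such data occur with probability at most $\delta$.
\end{proof}

\subsection{Error analysis for the average distance}

\begin{theorem}\label{thm:av}
Let $\epsilon>0$ and $0<\delta<1$. For every POVM $E$, the protocol achieves $\dav(E,E^*)\le\epsilon$ with probability at least $1-\delta$ whenever
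\[
N\ge\frac{R}{\epsilon^2}\Bigl(\sqrt L+\sqrt{2\ln(1/\delta)}\Bigr)^2 .
\]
\end{theorem}

The right side is at most $2RL\ln(4/\delta)/\epsilon^2$. For both ensembles this is below the sample size in Theorem~3 of~\cite{ZRK}, so that theorem follows.

\begin{proof}
Let $Z=2\dav(E,\hat E)$. The tuple $\hat E$ is an average of $N$ independent tuples, each with a single nonzero entry, of norm $\|\nu_i\|_{\mathrm{av}}=d\sqrt R$. Variances add in a Euclidean space, so $\sum_j\E\|\hat E_j-E_j\|_{\mathrm{av}}^2\le d^2R/N$. By Cauchy--Schwarz, $\E Z\le\sqrt{LR/N}$. Changing one shot changes $Z$ by at most $2\sqrt R/N$. By~\eqref{eq:mcdiarmid}, with probability at least $1-\delta$,
\[
Z\le\sqrt{LR/N}+\sqrt{2R\ln(1/\delta)/N}\le\epsilon.\qedhere
\]
\end{proof}

\section{Minimum sample complexity}

A \emph{single-copy protocol} draws a random seed $\omega$ and then runs for $N$ rounds. In round $t$ it measures a state $\rho_t$ on $\mathbb C^d$ with the unknown POVM and sees an outcome $y_t$. The state may depend on $\omega$ and on earlier outcomes. If it depends on $\omega$ alone, the protocol is \emph{non-adaptive}. The output is a POVM $F$ computed from the record $Y=(\omega,y_1,\dots,y_N)$.

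We hide $D$ independent Gaussians in a POVM and show that each round adds little to the Fisher information $J$. An accurate protocol locates a typical one of these Gaussians, and by Lemma~\ref{lem:guess} this forces $J\ge D$.

\subsection{Construction of a Gaussian family}

Fix an orthogonal projector $\Pi$ of rank $k\ge1$, an integer $1\le m\le L/2$ and a number $\sigma>0$. The Hermitian matrices $X$ with $X=\Pi X\Pi$ form a Euclidean space of dimension $k^2$ under $\|\cdot\|_F$. Let $G_1,\dots,G_m$ be independent standard Gaussian elements of this space. Their coordinates in an orthonormal basis form a standard Gaussian vector $g\in\mathbb R^D$, where $D=mk^2$. Define
\begin{equation}\label{eq:family}
E^g_j=\frac1{2m}\Bigl(\id+\frac12\sin(\sigma G_j)\Bigr),\qquad
E^g_{m+j}=\frac1{2m}\Bigl(\id-\frac12\sin(\sigma G_j)\Bigr)\qquad(1\le j\le m),
\end{equation}
and set any remaining elements to zero. The pairing of outcomes is as in~\cite{ZRK}. Since $\|\sin X\|\le1$, this is a POVM for every $g$. Since $\sin0=0$, each $\sin(\sigma G_j)$ is supported on the range of $\Pi$.

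\begin{lemma}\label{lem:sine}
\textup{(i)} $\|\sin X-\sin X'\|_F\le\|X-X'\|_F$ for all Hermitian $X,X'$.

\textup{(ii)} $\E\|G_j-\sigma^{-1}\sin(\sigma G_j)\|_F\le\sigma k^{3/2}$.
\end{lemma}

\begin{proof}
(i) This is standard. Let $e$ and $e'$ be eigenvectors of $X$ and $X'$ with eigenvalues $x$ and $x'$. Then
\[
|\langle e|(\sin X-\sin X')|e'\rangle|=|\sin x-\sin x'|\,|\langle e|e'\rangle|\le|x-x'|\,|\langle e|e'\rangle|=|\langle e|(X-X')|e'\rangle| .
\]
Square and sum over orthonormal eigenbases of $X$ and $X'$.

(ii) View $G=G_j$ as a $k\times k$ matrix. Its entries satisfy $\E[G_{\alpha\beta}G_{\beta'\alpha'}]=\delta_{\alpha\alpha'}\delta_{\beta\beta'}$, so the three pairings in Wick's formula give $\E\tr G^4=k^3+k^3+k\le3k^3$. Since $|x-\sin x|\le x^2/2$, the square of the norm in (ii) has expectation at most $\frac{\sigma^2}4\E\tr G^4\le\sigma^2k^3$.
\end{proof}

\subsection{Upper bound on Fisher information}

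Run a protocol on $E^g$. With respect to the law of $\omega$ times counting measure on $\{1,\dots,2m\}^N$, the record has density
\[
P_g(y)=\prod_{t=1}^N\tr(\rho_tE^g_{y_t}),
\]
where each $\rho_t$ is determined by $y$. This density lies in $(0,1]$ and is smooth in $g$, so Lemma~\ref{lem:guess} applies. We bound $J$ by the usual chain rule for sequential experiments, as in~\cite{BHO,KLMR,NZ}.

\begin{lemma}\label{lem:fisher}
$\displaystyle J\le\frac{\sigma^2}3\,\E\sum_{t=1}^N\tr(\Pi\rho_t)^2$.
\end{lemma}

\begin{proof}
A fixed probe $\rho$ gives outcome probabilities $q_1,\dots,q_{2m}$ of the form $(1\pm x_j)/(2m)$, where $x_j=\frac12\tr(\rho\sin(\sigma G_j))$. We have $|x_j|\le\frac12$, and Lemma~\ref{lem:sine}(i) gives $|\nabla_gx_j|\le\frac\sigma2\|\Pi\rho\Pi\|_F\le\frac\sigma2\tr(\Pi\rho)$. The score $\nabla_g\ln q_l$ of the observed outcome $l$ has mean $\sum_l\nabla_gq_l=0$ and mean square
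\[
\sum_{l=1}^{2m}\frac{|\nabla_gq_l|^2}{q_l}=\frac1m\sum_{j=1}^m\frac{|\nabla_gx_j|^2}{1-x_j^2}\le\frac{\sigma^2}3\tr(\Pi\rho)^2 .
\]
The vector $\nabla_g\ln P_g(Y)$ is the sum of the scores of the $N$ rounds. Each has mean zero given $g$, $\omega$ and the earlier outcomes. Hence the cross terms vanish and the mean squares add.
\end{proof}

\subsection{Lower bound on the sample complexity}

Fix any success probability $p\in(0,1]$, and put $c=p^4/1024$. We have not optimized this constant.

\begin{lemma}\label{lem:main}
Let $\Pi,k,m$ be as above and let $0<\eta\le c$. Suppose that, for every POVM $E$, a single-copy protocol satisfies $\E\sum_t\tr(\Pi\rho_t)^2\le W$ and, with probability at least $p$,
\begin{equation}\label{eq:success}
\sum_{j=1}^{2m}\|\Pi(E_j-F_j)\Pi\|_F\le2\eta\sqrt k .
\end{equation}
Then $W\ge\frac{3c}4\,mk^3/\eta^2$.
\end{lemma}

\begin{proof}
Put $r=p/4$, so that $r^4=4c$, and choose $\sigma=4\eta/(r^2\sqrt k)$. Run the protocol on $E^g$, and let $\hat g$ be the coordinate vector of the estimates
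\[
\hat G_j=\frac{2m}\sigma\,\Pi(F_j-F_{m+j})\Pi .
\]
Let $S$ be the event~\eqref{eq:success}. On $S$, Eq.~\eqref{eq:family} gives
\[
\sum_{j=1}^m\|\hat G_j-\sigma^{-1}\sin(\sigma G_j)\|_F\le\frac{4m\eta\sqrt k}\sigma=mkr^2 .
\]
By Lemma~\ref{lem:sine}(ii) and $4\eta\le r^4$,
\[
\E\sum_{j=1}^m\|G_j-\sigma^{-1}\sin(\sigma G_j)\|_F\le m\sigma k^{3/2}\le mkr^2 .
\]
Cauchy--Schwarz within each block gives $\frac1D\sum_b|g_b-\hat g_b|\le\frac1{mk}\sum_j\|G_j-\hat G_j\|_F$. For a uniformly random coordinate $b$ we therefore have $\E[\mathbf 1_S\,|g_b-\hat g_b|]\le2r^2$. By Markov's inequality,
\[
\Pr\bigl(|g_b-\hat g_b|\le r\bigr)\ge\Pr(S)-2r\ge2r .
\]
Lemmas~\ref{lem:guess} and~\ref{lem:fisher} now give $mk^2=D\le J\le\sigma^2W/3$. Substituting $\sigma^2=4\eta^2/(ck)$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose a single-copy protocol with $N$ rounds learns every $L$-outcome POVM on $\mathbb C^d$ to error $\epsilon>0$ with probability at least $p$.
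\begin{enumerate}
\item[\textup{(a)}] If the error is measured in $\dop$ and $\epsilon\le c$, then $N\ge\frac{3c}4\,d^3/\epsilon^2$.
\item[\textup{(b)}] If in addition the protocol is non-adaptive, then $N\ge\frac c8\,d^2L/\epsilon^2$, and consequently
\[
N\ge\frac c{10}\cdot\frac{d^3+d^2L}{\epsilon^2}.
\]
\item[\textup{(c)}] If the error is measured in $\dav$ and $\epsilon\le c/\sqrt d$, then $N\ge\frac c4\,d^2L/\epsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:main} three times, noting that $\lfloor L/2\rfloor\ge L/3$.

(a) Take $\Pi=\id$, $m=1$, $\eta=\epsilon$ and $W=N$. Success implies~\eqref{eq:success}, because $\|E_j-F_j\|_F\le\sqrt d\,\|E_j-F_j\|\le\sqrt d\,\dop(E,F)$.

(b) By~\eqref{eq:overlap} and convexity, every state $\rho$ satisfies $\E_u\langle u|\rho|u\rangle^2\le2/d^2$. The law of the probes does not depend on $E$, so there is one unit vector $u$ with $\E\sum_t\langle u|\rho_t|u\rangle^2\le2N/d^2$ for all $E$. Take $\Pi=|u\rangle\langle u|$, $m=\lfloor L/2\rfloor$, $\eta=\epsilon$ and $W=2N/d^2$. Success implies~\eqref{eq:success}, because $\sum_j|\langle u|(E_j-F_j)|u\rangle|\le2\dop(E,F)$. Thus $2N/d^2\ge cL/(4\epsilon^2)$. Together with (a), this gives $d^3+d^2L\le(\frac43+8)N\epsilon^2/c$.

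(c) Take $\Pi=\id$, $m=\lfloor L/2\rfloor$, $\eta=\sqrt d\,\epsilon$ and $W=N$. Success implies~\eqref{eq:success}, because $\sum_j\|E_j-F_j\|_F\le2d\,\dav(E,F)$.
\end{proof}

Parts (b) and (c) are the lower bounds of Theorem~9 and Appendix~D of~\cite{ZRK}. The idea in (b) of perturbing in a direction that the protocol probes weakly is in the spirit of the measurement-dependent instances of~\cite{ADLY}.

A restriction $\epsilon=\mathcal O(d^{-1/2})$, as in (c), is implicit in~\cite{ZRK}. The perturbation parameter in its Appendix~D is a constant multiple of $\sqrt d$ times the accuracy, and positivity requires it to be at most $1$. The restriction is also necessary for a bound valid for all $L$. To see this, probe only with $\id/d$, let $\hat q_j$ be the empirical estimate of $q_j=\tr(E_j)/d$, and output $F_j=\hat q_j\id$. Since $\|E_j-q_j\id\|_{\mathrm{av}}^2\le\tr E_j^2\le dq_j$ and $\|\id\|_{\mathrm{av}}\le2d$,
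\[
\dav(E,F)\le\frac12\sqrt{L/d}+\sum_j|q_j-\hat q_j| .
\]
The last sum has mean at most $\sqrt{L/N}$. So once $\epsilon\ge\sqrt{L/d}$, success probability $2/3$ is reached with $\mathcal O(L/\epsilon^2)$ samples. For $L=2$ this happens already at $\epsilon=\sqrt{2/d}$.

\section{Synopsis}

Theorems~\ref{thm:op}, \ref{thm:av} and~\ref{thm:lower} recover the result of~\cite{ZRK}: projected least squares with a global 2-design is sample-optimal among non-adaptive, single-copy protocols in both distances. They also recover the explicit guarantees for local designs. The upper bounds use one scalar concentration inequality each. The lower bounds use one Gaussian family, a fourth moment and a one-dimensional estimate.

Non-adaptivity enters only once, in the choice of $u$ in Theorem~\ref{thm:lower}(b). We do not know whether adaptive probes can reduce the $d^2L$ term in operational distance when $\epsilon$ is much larger than $d^{-1/2}$.

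\end{document}
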